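\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{The number of follower copies in exact MPCC reformulations of nonlinear pessimistic bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimistic bilevel program with a convex, constraint qualified lower level is equivalent to a mathematical program with complementarity constraints (MPCC) containing one copy of the follower's variable. Zeng's reformulation of pessimistic programs has two copies, but Parra and Salas showed that its MPCC can miss the solutions. In this note, we determine how many copies an exact single-level reformulation needs. For convex analytic lower levels with $q$ variables and $r$ nonlinear constraints, and for reformulations using values and gradients, the answer is $1+\min\{r+1,\lceil q/2\rceil\}$. An explicit MPCC attains this number, and no such reformulation does better, even on quadratic instances satisfying Slater's condition. If second derivatives are allowed, the answer is two. We also find the exact numbers for problems with $m$ robust pessimistic constraints.
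\end{abstract}

\section{Introduction}

In pessimistic bilevel programming, a leader guards against the worst optimal response of a follower. To hand such a problem to a single-level solver, one needs finitely many equations and inequalities certifying that no optimal response is worse than a given one. In the optimistic case it is enough to certify that one response is optimal. Under convexity and constraint qualification, the Karush--Kuhn--Tucker (KKT) conditions do this by looking at the data at a single point.

Zeng \cite{Zeng} turned the pessimistic problem into an optimistic one by giving the leader a second copy of the follower's variable. Parra and Salas \cite{ParraSalas} observed that, for nonlinear data, the new lower level can lose constraint qualification. The associated mathematical program with complementarity constraints (MPCC) is then no longer equivalent to the original problem. They recover solutions as limits of approximate minimizers of relaxed problems, and they handle robust constraints by penalization.

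Other explicit reformulations also have two copies. These include the MPCC of Lampariello, Sagratella and Stein \cite{LSS}, designed for a perturbed problem, and the Wolfe-dual reformulation of Stein and Zemkoho \cite{SteinZemkoho}. For the unperturbed problem, the equivalences reviewed in \cite[Section~2]{SteinZemkoho} assume constraint qualification of the follower's \emph{solution set}, which already fails for a follower minimizing $y^2$ over $[-1,1]$. This suggests a question that, to our knowledge, has not been asked. Would a better use of two copies give an exact reformulation, and if not, how many copies are needed?

In this note, we answer this question for faithfully convex lower levels, a class that contains all convex analytic ones. We allow any auxiliary variables, objective and constraints, and we count only the points at which the data are evaluated. If the follower has $q$ variables and $r$ nonlinear constraints, and the reformulation uses values and gradients, then the least number of copies is
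\[
1+\min\{r+1,\lceil q/2\rceil\}
\]
(Theorem~\ref{thm:main}). Thus, two copies suffice precisely when $r=0$ or $q\leq 2$. In general, a reduction to optimistic problems in Zeng's style cannot preserve convexity and constraint qualification unless its number of copies grows linearly with $q$. With derivatives of any finite order $d\geq 2$, the least number is two. With $m\geq2$ robust constraints and $q\geq2$, it is
\[
m+\min\{q-1,\ r+m,\ \lfloor (q+m-1)/2\rfloor\}
\]
for first derivatives, and $m+1$ for higher ones (Theorem~\ref{thm:robust}).

Our upper bounds rest on classical ideas. Faithful convexity is due to Rockafellar \cite{Rockafellar}. Optimality conditions without constraint qualification go back to \cite{BBZ}, and the reduction procedure behind Lemma~\ref{lem:chain} to \cite{AbramsKerzner,BorweinWolkowicz}. Wolkowicz \cite{Wolkowicz} computed directions of constancy from gradients, and Ramana \cite{Ramana} encoded a whole reduction in one extended dual (see also \cite{Pataki}). Given these tools, it is not surprising that some exact reformulation exists. What we add is the optimal number of copies, together with lower bounds that do not depend on the form of the reformulation. The lower bounds are resisting-oracle arguments \cite{NemirovskiYudin}, applied to certificates instead of algorithms. A different count of the points in an optimality certificate, through Helly numbers, appears in \cite{BasuEtAl}.

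\subsection{Preliminaries}

We follow the notation of \cite{ParraSalas}. The leader chooses $x\in\R^p$, the follower chooses $y\in\R^q$, and $[n]=\{1,\ldots,n\}$. A solution always means a global minimizer. All derivatives are taken with respect to the follower's variable.

\paragraph{Constraint qualification:} Let $\Omega=\{y\mid h_i(y)=0,\ g_j(y)\leq 0\}$ be given by finitely many affine functions $h_i$ and differentiable convex functions $g_j$. For $y\in\Omega$, we write $N_\Omega(y)$ for the normal cone and
\[
\mathcal{F}_\Omega(y)=\spn\{\nabla h_i\}+\cone\{\nabla g_j(y)\mid g_j(y)=0\}.
\]
The representation is \emph{constraint qualified} if these two cones agree at every $y\in\Omega$. Slater's condition is sufficient for this.

\paragraph{Faithfully convex functions:} A convex function $c:\R^q\to\R$ is \emph{faithfully convex} if, whenever it is affine on a nondegenerate segment, it is affine on the whole line containing that segment. Convex analytic functions and strictly convex functions have this property. For differentiable $c$, we put
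\[
W(c)=\spn\{\nabla c(z)-\nabla c(z')\mid z,z'\in\R^q\}.
\]
Recall that a differentiable convex function has a continuous gradient.

\begin{lemma}\label{lem:faithful}
Let $c$ be differentiable and faithfully convex, let $y\in\R^q$, and set $B(e)=c(y+e)-c(y)-\ip{\nabla c(y)}{e}$.
\begin{enumerate}
\item[(i)] $B(e)=0$ if and only if $e\perp W(c)$. In that case, $\nabla c(y+e)=\nabla c(y)$.
\item[(ii)] For every neighborhood $O$ of $y$, the vectors $\nabla c(z)-\nabla c(y)$ with $z\in O\cap(y+W(c))$ form a neighborhood of $0$ in $W(c)$.
\item[(iii)] If a subspace $V$ does not contain $W(c)$, then $\{z\mid \nabla c(z)-\nabla c(y)\notin V\}$ is open and dense.
\item[(iv)] If $c$ is $C^2$, then the range of $\nabla^2c(z)$ lies in $W(c)$ for every $z$, and equals $W(c)$ on an open dense set.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $W=W(c)$. The case $W=\{0\}$ is trivial, so assume $W\neq\{0\}$.

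(i) If $e\perp W$, then $\tau\mapsto B(\tau e)$ has zero derivative. Conversely, let $B(e)=0$. Since $B$ is convex and nonnegative, it vanishes on $[0,e]$, and hence on $\R e$. For every $v\in\R^q$ and $\tau\in\R$, we get $0\geq B(v)+\ip{\nabla B(v)}{\tau e-v}$. This forces $\ip{\nabla B(v)}{e}=0$, so $e\perp W$. Moreover, $e$ minimizes $B$, so $\nabla B(e)=0$.

(ii) Take $\rho>0$ such that $O$ contains the closed ball of radius $\rho$ around $y$. By (i), the minimum $\beta$ of $B$ on the sphere of radius $\rho$ in $W$ is positive. If $v\in W$ and $\|v\|<\beta/\rho$, then $B-\ip{v}{\cdot}$ is positive on this sphere and zero at the origin. Its restriction to $W$ therefore has a local minimizer $e$ with $\|e\|<\rho$. The vector $\nabla B(e)-v$ lies in both $W$ and $W^\perp$, so $\nabla B(e)=v$.

(iii) Openness is clear. If the complement had an interior point, then (ii), applied at that point, would give $W\subset V$.

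(iv) The inclusion follows by differentiation, and equality is then an open condition. Suppose that equality fails on a neighborhood $O$ of some $z_0$. Then every point of $O\cap(z_0+W)$ is critical for the $C^1$ map $\nabla c-\nabla c(z_0)$ from $z_0+W$ to $W$. By Sard's theorem the image of this set has measure zero in $W$, contradicting (ii).
\end{proof}

If a positive combination of convex functions is affine on a segment, then so is each term. Hence, positive combinations of differentiable faithfully convex functions are faithfully convex, and (i) gives
\begin{equation}\label{eq:sum}
W\Big(\sum_j\mu_jc_j\Big)=\sum_{j:\,\mu_j>0}W(c_j)\qquad\text{for }\mu\geq0.
\end{equation}

\section{Pessimistic problems and single-level reformulations}\label{sec:setting}

Given finite index sets $I$ and $J$, let
\[
K(x)=\{y\in\R^q\mid h_i(x,y)=0\ \ \forall i\in I,\quad g_j(x,y)\leq0\ \ \forall j\in J\},
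\]
and let $S(x)$ be the set of minimizers of $f(x,\cdot)$ over $K(x)$. We study
\begin{equation}\label{eq:PBP}\tag{PBP}
\min_{x\in X}\varphi(x),\qquad\text{where }\varphi(x)=\max_{y\in S(x)}F(x,y).
\end{equation}
The first three assumptions below are, taken together, those of \cite{ParraSalas}. The fourth depends on an integer $r\geq0$.

\begin{assumption}\label{as:standard}
The sets $X\subset\R^p$ and $Y\subset\R^q$ are nonempty and compact, the data $F,f,h_i,g_j:X\times\R^q\to\R$ are continuous on $X\times Y$, and $\emptyset\neq K(x)\subset Y$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:convex}
For each $x\in X$, the data are differentiable in $y$, with $F$ concave, $f$ and $g_j$ convex, and $h_i$ affine.
\end{assumption}

\begin{assumption}\label{as:regular}
Each $K(x)$ is constraint qualified, and $\varphi$ is lower semicontinuous.
\end{assumption}

\begin{assumption}\label{as:faithful}
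For each $x\in X$, the functions $f(x,\cdot)$ and $g_j(x,\cdot)$ are faithfully convex, and at most $r$ of the $g_j(x,\cdot)$ are not affine.
\end{assumption}

For data of class $C^d$ in $y$, with $1\leq d\leq\infty$, let $D^d(x,z)$ list the values at $(x,z)$ of all the data and of their derivatives up to order $d$.

\begin{definition}\label{def:reformulation}
Fix $X$, $q$, $I$ and $J$. A \emph{reformulation of order $d$ with $N$ copies} consists of a set $\Omega$ and a function $\Phi$ with values in $\R\cup\{+\infty\}$, both independent of the data. It assigns to each instance the problem
\begin{equation}\label{eq:general}
\min_{x\in X,\ \omega\in\Omega,\ z^1,\ldots,z^N\in\R^q}\Phi\big(x,\omega,z^1,\ldots,z^N,D^d(x,z^1),\ldots,D^d(x,z^N)\big).
\end{equation}
The reformulation is \emph{exact} on an instance if the solutions of that instance are precisely the $x$-components of the solutions of \eqref{eq:general} with finite value.
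\end{definition}

The value $+\infty$ encodes constraints, and $\omega$ collects multipliers, integer variables and any other auxiliary unknowns. No regularity is required of $\Phi$. Exactness is the leader-only equivalence used in \cite{ParraSalas}. For example, Zeng's reformulation is
\begin{equation}\label{eq:Z}\tag{$\mathcal{Z}$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,y}&F(x,y)\\
\text{s.t.}&\begin{cases}x\in X,\ \hat y\in K(x),\\
y\text{ maximizes }F(x,\cdot)\text{ over }\{y'\in K(x)\mid f(x,y')\leq f(x,\hat y)\},\end{cases}
\end{array}
\end{equation}
and its MPCC is a reformulation of order one with two copies. Formulations containing an optimal value function fall outside the definition, since they still contain an inner optimization problem.

We write $N_d(q,r)$ for the least $N$ such that, for every $X$, $I$ and $J$, some reformulation of order $d$ with $N$ copies is exact on all instances that satisfy Assumptions~\ref{as:standard}--\ref{as:faithful} and are $C^d$ in $y$.

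The whole difficulty lies in attainment, because one copy already gives the correct infimum. This is a version of Molodtsov's approximation \cite{Molodtsov,LoridanMorgan}, and we include it for comparison.

\begin{proposition}\label{prop:infimum}
Under Assumptions~\ref{as:standard}--\ref{as:regular}, for every $x\in X$,
\[
\varphi(x)=\inf\{F(x,y)\mid y\in K(x),\ \eta\geq0,\ \nabla F(x,y)-\eta\nabla f(x,y)\in\mathcal{F}_{K(x)}(y)\}.
\]
\end{proposition}
\begin{proof}
We omit $x$. The constraints say that $y$ maximizes $F-\eta f$ over $K$. Such a point $y_\eta$ exists for every $\eta\geq0$, and for $y'\in S$ it satisfies
\[
0\leq\eta\big(f(y_\eta)-f(y')\big)\leq F(y_\eta)-F(y').
\]
Thus $F(y_\eta)\geq\varphi$. The right-hand side is bounded, so all accumulation points of $y_\eta$ as $\eta\to\infty$ lie in $S$. Hence $F(y_\eta)\to\varphi$.
\end{proof}

\section{An exact MPCC with few copies}\label{sec:upper}

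Throughout this section we impose Assumptions~\ref{as:standard}, \ref{as:convex} and~\ref{as:faithful}. Assumption~\ref{as:regular} is not needed. Suppose that $0\notin J$, and put
\[
J_0=J\cup\{0\},\qquad g_0(x,y)=f(x,y)-\min_{K(x)}f(x,\cdot),\qquad L=\min\{q,r+1\}.
\]
We represent $S(x)$ by the constraints $h_i=0$, $i\in I$, and $g_j\leq0$, $j\in J_0$. The function $g_0$ enters the reformulation only through its derivatives, which are those of $f$.

Take copies $y,z^1,\ldots,z^n$ and, for each stage $s\in[L+1]$, multipliers $\lambda^s\in\R^I$, $\mu^s\in\R^{J_0}$ and $\alpha^s\in\R^{J_0\times[n]}$. With $\mu^0=0$, define
\begin{align}
Q_s&=\sum_{j\in J_0}\mu_j^{s-1}\sum_{t=1}^n\alpha^s_{jt}\big(\nabla g_j(x,z^t)-\nabla g_j(x,y)\big),\label{eq:Q}\\
R_s&=\sum_{i\in I}\lambda_i^s\nabla h_i(x,y)+\sum_{j\in J_0}\mu_j^s\nabla g_j(x,y)+Q_s.\notag
\end{align}
We say that $z^1,\ldots,z^n$ \emph{certify} a vector $\zeta\in\R^q$ at $y$ if there are multipliers with
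\begin{equation}\label{eq:system}
\begin{cases}
y\in K(x),\\
\mu^s\geq0,\quad\mu^s_jg_j(x,y)=0,&\forall s\in[L+1],\ \forall j\in J,\\
R_1=\cdots=R_L=0,\quad R_{L+1}=\zeta.
\end{cases}
\end{equation}
Our reformulation is the following MPCC, of order one and with $n+1$ copies:
\begin{equation}\label{eq:E}\tag{$\mathcal{E}_n$}
\begin{array}{cl}
\displaystyle\min_{x,y,z,\lambda,\mu,\alpha}&F(x,y)\\
\text{s.t.}&x\in X\text{ and \eqref{eq:system} holds with }\zeta=\nabla F(x,y).
\end{array}
\end{equation}
For $C^2$ data, the \emph{second-order variant} has one extra copy $z$ and multipliers $\xi^s\in\R^q$ in place of $\alpha^s$. It replaces \eqref{eq:Q} by
\[
Q_s=\sum_{j\in J_0}\mu_j^{s-1}\nabla^2g_j(x,z)\,\xi^s.
\]
In the next three statements, $x\in X$ is fixed and omitted, and $H=\spn\{\nabla h_i\}$.

\begin{lemma}\label{lem:sound}
In either variant, if $\zeta$ is certified at $y$, then $\ip{\zeta}{y'-y}\leq0$ for every $y'\in S$.
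\end{lemma}
\begin{proof}
Let $e=y'-y$, so that $e\perp H$. Whenever $\mu_j^s>0$, we have
\begin{equation}\label{eq:sandwich}
\ip{\nabla g_j(y)}{e}\leq g_j(y')-g_j(y)\leq0.
\end{equation}
The last inequality follows from complementarity if $j\in J$, and from optimality of $y'$ if $j=0$.

We show by induction that $e\perp Q_s$, starting from $Q_1=0$. Suppose that $e\perp Q_s$ with $s\leq L$. Then $\ip{R_s}{e}=0$ forces equality throughout \eqref{eq:sandwich} for all $j$ with $\mu^s_j>0$. By Lemma~\ref{lem:faithful}(i), $e\perp W(g_j)$ for these $j$. In both variants $Q_{s+1}$ lies in the sum of these spaces, so $e\perp Q_{s+1}$. Finally, \eqref{eq:sandwich} gives $\ip{\zeta}{e}=\ip{R_{L+1}}{e}\leq0$.
\end{proof}

For the converse, we need a form of the classical reduction procedure that is valid at all points of $S$ at once.

\begin{lemma}\label{lem:chain}
There exist $\ell\in\{0,\ldots,L\}$ and $\bar\mu^1,\ldots,\bar\mu^\ell\in\R_+^{J_0}$, with increasing supports, such that the spaces $V_0=\{0\}$ and $V_s=\sum_{j:\,\bar\mu_j^s>0}W(g_j)$ have the following properties.
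\begin{enumerate}
\item[(a)] $V_0\subsetneq V_1\subsetneq\cdots\subsetneq V_\ell$ and $\dim V_\ell\leq q-\dim S$.
\item[(b)] If $\bar\mu^s_j>0$, then $g_j$ vanishes on $S$ and $\nabla g_j$ is constant on $S$.
\item[(c)] $\sum_j\bar\mu_j^s\nabla g_j(y)\in H+V_{s-1}$ for all $s\in[\ell]$ and $y\in S$.
\item[(d)] $N_S(y)=\mathcal{F}_S(y)+V_\ell$ for all $y\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\bar y$ in the relative interior of $S$, and let $A=\{j\in J_0\mid g_j(\bar y)=0\}$ and $a_j=\nabla g_j(\bar y)$. For $j\in A$, the convex function $g_j$ attains its maximum over $S$ at a relative interior point, so it vanishes on $S$. Lemma~\ref{lem:faithful}(i) then gives
\begin{equation}\label{eq:onS}
y-\bar y\perp a_j,\qquad y-\bar y\perp W(g_j),\qquad\nabla g_j(y)=a_j\qquad(y\in S,\ j\in A).
\end{equation}
Starting from $V_0=\{0\}$, define for $s\geq1$
\begin{gather*}
C_s=\{e\in(H+V_{s-1})^\perp\mid\ip{a_j}{e}\leq0\ \ \forall j\in A\},\\
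E_s=\{j\in A\mid a_j\perp C_s\},\qquad V_s=\sum_{j\in E_s}W(g_j).
\end{gather*}
By induction, $C_s$ decreases with $s$, while $E_s$ and $V_s$ increase. Let $\ell$ be the first index with $V_{\ell+1}=V_\ell$. Each strict inclusion raises the dimension and uses a new nonaffine function, so $\ell\leq L$. Together with \eqref{eq:onS}, this proves (a).

By Farkas' lemma, the polar cone of $C_s$ is
\begin{equation}\label{eq:polar}
H+V_{s-1}+\cone\{a_j\mid j\in A\}.
\end{equation}
It contains $-\sum_{j\in E_s}a_j$. Hence there is $\bar\mu^s\geq0$, supported in $A$ and positive on $E_s$, with $\sum_j\bar\mu^s_ja_j\in H+V_{s-1}$. Pairing this sum with the elements of $C_s$ shows that the support of $\bar\mu^s$ is exactly $E_s$. So $V_s$ is the space in the statement, and (b) and (c) follow from \eqref{eq:onS}.

For (d), put $C=C_{\ell+1}$ and $E=E_{\ell+1}$. If $j\in E$, then $C$ is orthogonal to $a_j$ and to $W(g_j)\subset V_{\ell+1}=V_\ell$. Thus $g_j$ vanishes on $\bar y+C$, by Lemma~\ref{lem:faithful}(i). By the definition of $E$ and convexity of $C$, there is $e\in C$ with $\ip{a_j}{e}<0$ for all $j\in A\setminus E$. For small $\tau>0$, the point $\bar y+\tau e$ belongs to $S$, and $g_j$ is negative there for $j\in A\setminus E$. These functions vanish on $S$, so $E=A$.

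Consequently, $C$ is a subspace, and $C^\perp$ equals \eqref{eq:polar} with $s=\ell+1$. By \eqref{eq:onS}, $S\subset\bar y+C$, and therefore
\[
S=\{y\in\bar y+C\mid g_j(y)\leq0\ \ \forall j\notin A\}.
\]
The point $\bar y$ is a Slater point for this representation. Hence, for $y\in S$,
\[
N_S(y)=C^\perp+\cone\{\nabla g_j(y)\mid j\notin A,\ g_j(y)=0\}=\mathcal{F}_S(y)+V_\ell.\qedhere
\]
\end{proof}

The copies can be spent in two ways. If the chain $(V_s)$ is short, each vector needed in the certificate receives its own copy. If the chain is long, its steps are small, and a few copies in general position serve all stages together. Balancing the two leads to the number
\[
\nu(q,r,m)=\min\{q,\ r+m,\ \lfloor(q+m)/2\rfloor\}.
\]

\begin{proposition}\label{prop:complete}
Let $m\geq1$, and let $y^k\in S$ and $\zeta^k\in N_S(y^k)$ for $k\in[m]$. If $n\geq\nu(q-\dim S,r,m)$, then there are points $z^1,\ldots,z^n$ that certify $\zeta^k$ at $y^k$ for every $k$. In the second-order variant, one point $z$ does so.
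\end{proposition}
\begin{proof}
Set all multipliers of the first $L-\ell$ stages to zero, and use $\bar\mu^s$ at stage $L-\ell+s$. By Lemma~\ref{lem:chain}(b) and (c), for a suitable $\lambda$, the equation of that stage holds as soon as its term $Q$ equals a certain vector $v_{s-1}\in V_{s-1}$, which does not depend on $k$. By (d), for suitable $\lambda^{L+1}$ and $\mu^{L+1}$, the last equation holds at $y^k$ as soon as $Q_{L+1}$ equals a certain $u_k\in V_\ell$. All sign and complementarity conditions are satisfied. If $\ell=0$, we are done, so let $\ell\geq1$.

As $\alpha$ varies, the term $Q$ in the stage following that of $\bar\mu^s$ ranges over
\[
U_s=\spn\{\nabla g_j(z^t)-\nabla g_j(y)\mid\bar\mu_j^s>0,\ t\in[n]\}\subset V_s.
\]
By (b), this space does not depend on the choice of $y\in S$, which we now fix. Since $v_0=0$, it remains to arrange that
\begin{equation}\label{eq:needs}
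v_s\in U_s\quad(1\leq s<\ell),\qquad u_k\in U_\ell\quad(k\in[m]).
\end{equation}
Let $c_s=\sum_j\bar\mu_j^sg_j$. Then $W(c_s)=V_s$ by \eqref{eq:sum}, and $\nabla c_s(z^t)-\nabla c_s(y)\in U_s$ for all $t$.

\emph{First construction.} By Lemma~\ref{lem:faithful}(ii), every vector of $V_s$ is a multiple of $\nabla c_s(z)-\nabla c_s(y)$ for some $z$. Hence $\ell-1+m$ points give \eqref{eq:needs}.

\emph{Second construction.} Let $\kappa=\max_s(\dim V_s-\dim V_{s-1})$. We choose $z^1,\ldots,z^\kappa$ in turn. After $t\geq0$ choices, put
\[
T_s^t=V_{s-1}+\spn\{\nabla c_s(z^{t'})-\nabla c_s(y)\mid t'\leq t\}\subset V_s.
\]
If $T_s^t\neq V_s$, then the choices of $z^{t+1}$ that enlarge this space form an open dense set, by Lemma~\ref{lem:faithful}(iii). We take $z^{t+1}$ in the intersection of these finitely many sets. Then $T_s^\kappa=V_s$ for every $s$. The supports increase, so $U_{s-1}\subset U_s$, and induction gives $U_s=V_s$ for every $s$. Hence $\kappa$ points give \eqref{eq:needs}.

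Let $q'=q-\dim S$. By (a), $\kappa+(\ell-1)\leq q'$. The two numbers $\kappa$ and $\ell-1+m$ therefore add up to at most $q'+m$. Moreover, $\kappa\leq q'$ and $\ell-1+m\leq r+m$. The smaller of the two is thus at most $\nu(q',r,m)$. Any remaining points can be chosen arbitrarily.

In the second-order variant, the term $Q$ following $\bar\mu^s$ is $\nabla^2c_s(z)\xi$. By Lemma~\ref{lem:faithful}(iv), there is a point $z$ at which it ranges over $V_s$ for every $s$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider Assumptions~\ref{as:standard}, \ref{as:convex} and~\ref{as:faithful}, and let $n=\min\{r+1,\lceil q/2\rceil\}$. For every fixed $x\in X$, the minimum in \eqref{eq:E} over the remaining variables is attained and equals $\varphi(x)$. In particular, \eqref{eq:E} is exact. For $C^2$ data, the same holds for the second-order variant.
\end{theorem}
\begin{proof}
At any feasible point, concavity and Lemma~\ref{lem:sound} give
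\[
F(x,y')\leq F(x,y)+\ip{\nabla F(x,y)}{y'-y}\leq F(x,y)\qquad\forall y'\in S(x).
\]
So $F(x,y)\geq\varphi(x)$. Conversely, if $y$ maximizes $F(x,\cdot)$ over $S(x)$, then $\nabla F(x,y)\in N_{S(x)}(y)$. Since $n=\nu(q,r,1)$, Proposition~\ref{prop:complete} extends $(x,y)$ to a feasible point.
\end{proof}

\begin{example}
In \cite[Example~4.1]{ParraSalas}, $F=-y_1$, $f=y_1^2+y_2$, and the only nonlinear constraint is $g=y_1^2-y_2\leq0$. The worst response is $y=0$, where the MPCC of \eqref{eq:Z} has no multipliers. Here $n=1$, and we take $z^1=(1,0)$. The last two stages of \eqref{eq:system} read
\[
\nabla f(0)+\nabla g(0)=0,\qquad-\tfrac12\big(\nabla f(z^1)-\nabla f(0)\big)=\nabla F(0).
\]
The extra copy supplies the horizontal direction that the gradients at $0$ lack.\hfill$\Diamond$
\end{example}

\section{Lower bounds on the number of copies}\label{sec:lower}

Fix a compact set $K\subset\R^q$, described by convex polynomial inequalities that satisfy Slater's condition. A \emph{pair} $A=(F^A,f^A)$ consists of a concave and a convex function of $y$, both $C^\infty$. Its \emph{value} is the maximum of $F^A$ over the minimizers of $f^A$ on $K$. Two pairs define an instance $[A,B]$ of \eqref{eq:PBP} by
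\[
X=[-1,1],\qquad K(x)=K,\qquad F=x_-F^A+x_+F^B,\qquad f=x_-f^A+x_+f^B,
\]
where $x_\pm=\max\{\pm x,0\}$. If $a$ and $b$ are the values of $A$ and $B$, then $\varphi(x)=ax_-+bx_+$. Thus Assumptions~\ref{as:standard}--\ref{as:regular} hold.

\begin{lemma}\label{lem:resist}
Let $A$ have value zero. Suppose that, for all $z^1,\ldots,z^N\in\R^q$, there is a pair $B$ with positive value that agrees with $A$ up to order $d$ at these points. Then no reformulation of order $d$ with at most $N$ copies is exact on $[A,A]$ and on all the resulting instances $[A,B]$.
\end{lemma}
\begin{proof}
Suppose that one is. Adding unused copies, we may assume that it has $N$ of them. Every $x$ solves $[A,A]$. Hence \eqref{eq:general} has a solution with $x=-1$ and a solution $(1,\omega,z^1,\ldots,z^N)$, with the same finite value $\Phi^*$. Take $B$ for these copies.

The solution set of $[A,B]$ is $[-1,0]$, so its reformulation has a solution with $x=-1$. The two instances have the same data at $x=-1$, so the optimal value is again $\Phi^*$. The lists $D^d(1,z^t)$ are also unchanged, so $(1,\omega,z^1,\ldots,z^N)$ still has value $\Phi^*$. By exactness, $x=1$ solves $[A,B]$, a contradiction.
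\end{proof}

Chains of parabolas are a standard source of degeneracy (see, e.g., \cite{Sturm}). In the following one, each link has an additional coordinate of its own, which only the follower's objective will force to vanish. Given integers $n>r'\geq0$ with $n+r'\leq q$, write $y=(u,w,v)\in\R^n\times\R^{r'}\times\R^{q-n-r'}$, put $w_0=0$, and define
\begin{equation}\label{eq:hard}
\begin{gathered}
K=\{y\in[-1,1]^q\mid w_j^2\leq u_j+w_{j-1}\ \ \forall j\in[r']\},\\
\Lambda_k(y)=u_{r'+k}+w_{r'}\qquad(k\in[n-r']).
\end{gathered}
\end{equation}
This set has $r'$ nonlinear constraints and the Slater point $u=(\frac12,\ldots,\frac12)$, $w=0$, $v=0$. On $K$, the equation $u=0$ implies $w=0$, and hence $\Lambda_k=0$ for every $k$. The next lemma shows that this conclusion is lost if $u$ is free to move along any line.

\begin{lemma}\label{lem:line}
Let $a\in\R^n$ be a unit vector whose first nonzero entry is positive. There exist $e=(a,\bar w,0)$ and $k\in[n-r']$ such that $\Lambda_k(e)>0$ and, for all sufficiently small $\tau>0$, we have $p+\tau e\in K$ for every $p=(0,0,v)\in K$.
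\end{lemma}
\begin{proof}
Let $a_i$ be the first nonzero entry. If $i>r'$, take $\bar w=0$ and $k=i-r'$. Otherwise, take $k=1$, $\bar w_j=0$ for $j<i$, and $\bar w_j=2$ for $j\geq i$. Then $\Lambda_1(e)=a_{r'+1}+2>0$. At $p+\tau e$, the $j$-th constraint reads $0\leq0$ for $j<i$, $4\tau^2\leq\tau a_i$ for $j=i$, and $4\tau^2\leq\tau(a_j+2)$ for $j>i$. These inequalities and the box constraints hold for small $\tau$.
\end{proof}

We also need a way to force a copy to sit at a prescribed point.

\begin{lemma}\label{lem:bump}
Let $d$ be finite, $N\geq1$, and $P(e)=(1+\|e\|^2)^{dN}-1$. If $p\notin\{z^1,\ldots,z^N\}$, then there is a polynomial $\Pi$ such that $\Pi(p)>0$, $\Pi$ vanishes up to order $d$ at each $z^t$, and $\Pi-P(\cdot-p)$ is concave.
\end{lemma}
\begin{proof}
The polynomial $\prod_t\|y-z^t\|^{2d}$ has the first two properties and degree $2dN$. Its Hessian is therefore bounded in norm by a constant times $(1+\|y-p\|^2)^{dN-1}$. The Hessian of $P(\cdot-p)$ is at least $2dN(1+\|y-p\|^2)^{dN-1}$ times the identity. So a small positive multiple of this polynomial works.
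\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $q\geq1$ and $r\geq0$,
\[
N_1(q,r)=1+\min\{r+1,\lceil q/2\rceil\},\qquad N_d(q,r)=2\quad(2\leq d<\infty).
\]
The lower bound for $d=1$ already holds for instances in which $F$ is linear in $y$, $f$ and the $g_j$ are convex and at most quadratic in $y$, and $K(x)$ is constant and satisfies Slater's condition.
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}.

For $d=1$, let $n=\min\{r+1,\lceil q/2\rceil\}$ and $r'=n-1$. Then $r'\leq r$ and $n+r'\leq q$. Take $K$ from \eqref{eq:hard} and
\[
F^A=\Lambda_1,\qquad f^A=\|u\|^2.
\]
This pair has value zero. Let $z^1,\ldots,z^n$ be arbitrary. Their $u$-components are $n$ points of $\R^n$, so they lie on a hyperplane $\ip{a}{u}=b$. We normalize $a$ as in Lemma~\ref{lem:line} and take the vector $e$ given there. Note that $k=1$, since $n-r'=1$. For small $\tau>0$, put
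\[
F^B=\Lambda_1,\qquad f^B=\|u\|^2-\gamma\,(\ip{a}{u}-b)^2,\qquad\gamma=\frac{\tau}{\tau-b}.
\]
If $b=0$, then $\gamma=1$. Otherwise, $|\gamma|<1$ for $\tau<|b|/2$. In both cases $f^B$ is convex, and it has the same values and gradients as $f^A$ at all the $z^t$. At $\tau e\in K$, its gradient in $u$ is
\[
2\tau a-2\gamma(\tau-b)a=0.
\]
So $\tau e$ minimizes $f^B$, and $B$ has value at least $\tau\Lambda_1(e)>0$. Lemma~\ref{lem:resist} gives $N_1(q,r)>n$.

For $2\leq d<\infty$, take $K=[-1,1]^q$, $f^A=y_1^{2d}$ and $F^A=y_1-P(y)$, with $P$ from Lemma~\ref{lem:bump} for $N=1$. The value is zero and is attained at the origin. If $z^1\neq0$, let $B=(F^A+\Pi,f^A)$, using $p=0$. If $z^1=0$, let $B=(F^A,0)$, and note that $F^A(\tau,0,\ldots,0)=\tau-O(\tau^2)$. In both cases $B$ has positive value and agrees with $A$ up to order $d$ at $z^1$. Hence $N_d(q,r)>1$.
\end{proof}

\begin{remark}
Consider a reduction of \eqref{eq:PBP} to an optimistic problem whose objectives and constraints are, as in \eqref{eq:Z}, fixed differentiable functions of the variables and of the values of the data at $N$ copies. Suppose that it always preserves the leader's solutions and always has a convex, constraint qualified lower level. By the chain rule, its MPCC is then an exact reformulation of order one, so $N\geq N_1(q,r)$. Therefore, when $q\geq3$ and $r\geq1$, no such reduction with two copies can repair the failure found in \cite{ParraSalas}.
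\end{remark}

Faithful convexity cannot be replaced by smoothness.

\begin{proposition}\label{prop:smooth}
For any $q\geq1$, no reformulation with finitely many copies, even of order $\infty$, is exact on all instances with $X=[-1,1]$ and $K(x)=[-1,1]^q$ that are $C^\infty$ in $y$ and satisfy Assumptions~\ref{as:standard}--\ref{as:regular}.
\end{proposition}
\begin{proof}
Let $\sigma(t)=e^{-1/t}$ for $t>0$, and $\sigma(t)=0$ otherwise. The pair $F^A=y_1$, $f^A=\int_0^{y_1}(y_1-t)\sigma(t)\,dt$ has value zero. Given finitely many points, choose $b\in(0,1)$ so that none of them has its first coordinate in $(0,b)$. Take smooth functions $\beta_0,\beta_1$, compactly supported in $(b/2,b)$, with $\int t^i\beta_j=\delta_{ij}$ for $i,j\in\{0,1\}$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\tau]$ and to $0$ on $[2\tau,\infty)$, and set
\[
\tilde\sigma=(1-\chi)\sigma+\beta_0\int\chi\sigma\,dt+\beta_1\int t\chi\sigma\,dt.
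\]
The two integrals tend to zero with $\tau$, so $\tilde\sigma\geq0$ for small $\tau>0$. Define $B$ in the same way as $A$, with $\tilde\sigma$ in place of $\sigma$. The function $\tilde\sigma-\sigma$ is supported in $[0,b]$, and its moments of orders zero and one vanish. Hence $f^B-f^A$ and all its derivatives vanish wherever $y_1\notin(0,b)$. Moreover, $f^B\geq0$, with equality for $y_1\leq\tau$. So $B$ has value at least $\tau$, and Lemma~\ref{lem:resist} applies.
\end{proof}

\section{Extension to robust pessimistic constraints}\label{sec:robust}

We now turn to
\begin{equation}\label{eq:RPBP}\tag{RPBP}
\begin{array}{cl}
\displaystyle\min_{x\in X}&\theta(x)\\
\text{s.t.}&\psi_k(x):=\displaystyle\max_{y\in S(x)}G_k(x,y)\leq0,\quad\forall k\in[m].
\end{array}
\end{equation}
We take $\theta$ lower semicontinuous and impose Assumptions~\ref{as:standard}--\ref{as:faithful} with each $(G_k,\psi_k)$ in place of $(F,\varphi)$. Definition~\ref{def:reformulation} applies with $\theta$ and the $G_k$ among the data, and we write $N_d(q,r,m)$ for the least number of copies. The robust Zeng reformulation in \cite[Section~6]{ParraSalas} has $m+1$ copies. Applying Theorem~\ref{thm:upper} to each constraint separately would use $mN_1(q,r)$ copies, but the constraints can share their extra copies.

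\begin{theorem}\label{thm:robust}
For finite $d$, we have $N_d(q,r,1)=N_d(q,r)$. For $m\geq2$ and $q\geq2$,
\begin{align*}
N_1(q,r,m)&=m+\min\{q-1,\ r+m,\ \lfloor(q+m-1)/2\rfloor\},\\
N_d(q,r,m)&=m+1\qquad(2\leq d<\infty).
\end{align*}
The upper bounds do not require Assumption~\ref{as:regular}.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For $d=1$ and $m\geq1$, let
\[
N=\max\{1+\nu(q,r,m),\ m+\nu(q-1,r,m)\}.
\]
For $m=1$, this is $N_1(q,r)$. For $m\geq2$, it is $m+\nu(q-1,r,m)$, because $\nu(q,r,m)\leq\nu(q-1,r,m)+1$.

We minimize $\theta(x)$ over $x\in X$, copies $z^1,\ldots,z^N$, a map $\pi:[m]\to[N]$ and multipliers. For each $k$, we require that $G_k(x,z^{\pi(k)})\leq0$ and that the copies certify $\nabla G_k(x,z^{\pi(k)})$ at $z^{\pi(k)}$. The finite choice of $\pi$ can be written with binary variables, and hence with complementarity constraints. By Lemma~\ref{lem:sound} and concavity, every feasible point satisfies $\psi_k(x)\leq G_k(x,z^{\pi(k)})\leq0$.

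Conversely, let $x$ be feasible for \eqref{eq:RPBP}, and let $y^k$ maximize $G_k(x,\cdot)$ over $S(x)$. If $S(x)$ is a singleton, then the $y^k$ occupy one copy, and Proposition~\ref{prop:complete} needs $\nu(q,r,m)$ more. Otherwise, they occupy at most $m$ copies, and $\nu(q-1,r,m)$ more suffice. The two problems therefore have the same feasible leader decisions and the same objective. For $d\geq2$, the same argument with the second-order variant uses only $y^1,\ldots,y^m$ and $z$.

\emph{Lower bounds.} In the definition of a pair, replace $F$ by $(G_1,\ldots,G_m)$, and let the value be the largest of the $m$ maxima. Define $[A,B]$ componentwise, with $\theta=0$. If $A$ has value zero and $B$ has positive value, then the solution sets of $[A,A]$ and $[A,B]$ are again $[-1,1]$ and $[-1,0]$. So Lemma~\ref{lem:resist} holds with the same proof. For $m=1$, the pairs in Theorem~\ref{thm:main} give the claim.

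Let $m\geq2$ and $q\geq2$. Put $n=\nu(q-1,r,m)$ if $d=1$, and $n=1$ if $d\geq2$. We must rule out $N=m+n-1$ copies. With $r'=\max\{0,n-m\}$, we have
\[
r'\leq r,\qquad n+r'\leq q-1,\qquad1\leq n-r'\leq m.
\]
Take $K$ and $\Lambda_k$ from \eqref{eq:hard}, and set $\Lambda_k=0$ for $n-r'<k\leq m$. There is at least one $v$-coordinate, so we can fix distinct points $p^k=(0,0,v^k)\in K$, $k\in[m]$. With $P$ from Lemma~\ref{lem:bump}, define
\[
f^A=\|u\|^{2d},\qquad G_k^A(y)=\Lambda_k(y)-P(y-p^k).
\]
The $\Lambda_k$ vanish on the minimizers of $f^A$ over $K$, so $A$ has value zero.

Let $z^1,\ldots,z^N$ be given. If some $p^k$ is not among them, we obtain $B$ by adding to $G_k^A$ the polynomial $\Pi$ of Lemma~\ref{lem:bump} for $p=p^k$. The value of $B$ is at least $\Pi(p^k)>0$.

Otherwise, at most $n-1$ of the points have $u\neq0$. Hence some unit vector $a$, with first nonzero entry positive, is orthogonal to all their $u$-components. Keep $G^B=G^A$, and set $f^B=\|u\|^2-\ip{a}{u}^2$. For $d\geq2$ this is the zero function, and all the points have $u=0$. So, for every $d$, the function $f^B$ is convex, nonnegative, and agrees with $f^A$ up to order $d$ at the $z^t$. Take $e$ and $k$ from Lemma~\ref{lem:line}. For small $\tau>0$, the point $p^k+\tau e$ lies in $K$, and
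\[
f^B(p^k+\tau e)=0,\qquad G_k^B(p^k+\tau e)=\tau\Lambda_k(e)-O(\tau^2)>0.
\]
Thus $B$ has positive value in this case too, and Lemma~\ref{lem:resist} applies.
\end{proof}

\begin{remark}
Proposition~\ref{prop:infimum} has no analogue for \eqref{eq:RPBP}. Regard the pairs $A$ and $B$ above as instances that do not depend on $x$. Then $A$ is feasible and $B$ is not, yet any feasible point of the reformulation of $A$ remains feasible for the corresponding $B$. So the numbers in Theorem~\ref{thm:robust} are needed even to distinguish feasible from infeasible instances.
\end{remark}

These results count evaluation points, not multipliers, and they concern global minimizers. We claim no bound on the multipliers in \eqref{eq:E} and no constraint qualification for this MPCC. Its local minimizers and its numerical behavior remain to be studied.

\end{document}
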